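# When Is a Threshold Policy Safest? Scalar Systems with Quantized Inputs and Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical solutions of the partially observable safety problem for a thermostat switch the heater off above a single temperature. We determine when this structure is guaranteed. We consider a scalar affine system with pole $a>0$, Gaussian noise, and equally spaced input levels that are applied reliably. The goal is to maximize the probability of remaining in an interval over a finite horizon. With exact measurements, a threshold policy is optimal for every pole. With noisy measurements and an on-off input, a threshold policy is optimal for all values of the remaining parameters if and only if $a\ge2$ or $a^d=a^{d-1}+\dots+a+1$ for some $d\ge1$. The admissible poles below 2 are thus 1, the golden ratio, the tribonacci constant, and so on. We give the corresponding classification for any number of input levels. For every other pole, there are parameters for which imposing a threshold multiplies the failure probability by an arbitrarily large factor.

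## I. Introduction

A safety controller is easier to implement and inspect if it has a simple form. For a thermostat, the expected form is a threshold: heat when the room appears cold, and stop when it appears warm. Knowing this form in advance also reduces the search for a policy. It is therefore useful to know when the restriction costs nothing.

Probabilistic safety of stochastic hybrid systems was formulated as a dynamic program in [1], and extended to partial observations in [2], [3]. Lesser and Oishi [4] developed finite state and Gaussian mixture approximations of the partially observable problem and tested them on a one-room thermostat. All of their computations returned a first input that is a threshold function of the initial mean temperature. Later work gives further approximation guarantees, for example through Kalman filter abstractions [5] or, for discounted costs, finite windows [6]. These results do not describe the shape of the optimal policy. We ask whether the threshold seen in [4] is a property of the problem itself.

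The standard structural results for partially observable Markov decision processes rely on a value function that is monotone in the likelihood ratio order [7], [8]. The safety probability is not monotone, since a room can be too warm as well as too cold. For fully observed systems with convex input sets, log-concavity is available [9], but maximization over a finite input set destroys it. Threshold theorems are known for other objectives, including all-or-nothing inventory ordering [10] and the scheduling of Kalman filter measurements [11]. With quadratic costs and no noise, finite-input control reduces to a vector quantization problem [12]. We know of no earlier characterization for the safety problem.

We study scalar Gaussian systems with a positive pole, equally spaced input levels, and an interval as the safe set. First, we show that exact measurements always admit an optimal threshold policy. Second, we identify the poles for which this remains true for every noisy sensor and all other parameters. They are the poles for which the trajectories generated by the inputs form a lattice. Third, we show that at the other poles a threshold can be arbitrarily worse than optimal in relative failure probability, and that at all but countably many of them the optimal input can switch exponentially often in the horizon. No stable pole is admissible, including the one in [4].

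Our tools have a long history. The first result uses the variation diminishing property of the Gaussian kernel [13]. The second uses the preservation of log-supermodularity under maximization [14] and integration [15], [16], as in monotone comparative statics [17]. The exceptional non-integer poles are known in number theory. They are the bases of Frougny's confluent numeration systems [18], and Dajani, de Vries, Komornik and Loreti [19] showed that they characterize the existence of optimal expansions in non-integer bases. Our arithmetic lemmas are close in spirit to that work. The contribution here is the equivalence between this arithmetic condition and the form of an optimal output feedback policy.

Section II states the problem. Section III proves optimality of threshold policies, and Section IV proves the converse and completes the classification. Section V treats the thermostat, and Section VI concludes. Proofs are collected in the Appendix.

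## II. Background

### A. Notation and Log-Supermodularity

We write $\phi(x;\mu,P)$ for the Gaussian density with mean $\mu$ and variance $P$, and $\Psi(t)$ for the probability that a standard Gaussian exceeds $t$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. A set of vectors is a *lattice* if it is closed under both. A function $F\ge0$ on a lattice is *log-supermodular* if
$$F(z)F(z')\le F(z\vee z')F(z\wedge z')$$
for all $z,z'$. Products of such functions are log-supermodular. So is $(z_1,z_2)\mapsto f(z_1-az_2)$ when $f$ is log-concave and $a>0$.

We use the four functions theorem [15], [16]. Let $f_1,\dots,f_4\ge0$ be measurable on $\mathbb R^n$, with $f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')$ for all $z,z'$. Then, for any product of $\sigma$-finite measures on $\mathbb R$,
$$\int f_1\int f_2\le\int f_3\int f_4. \tag{1}$$
In particular, integrating out real variables preserves log-supermodularity.

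### B. System Model

The state and observation satisfy
$$x_{n+1}=ax_n+g+cu_n+v_n,\qquad y_n=x_n+w_n, \tag{2}$$
with $a>0$, $c>0$, $g\in\mathbb R$, and $u_n\in\mathcal U=\{0,1,\dots,k\}$ for some $k\ge1$. The variables $x_0\sim\mathcal N(\mu,P_0)$, $v_n\sim\mathcal N(0,v^2)$ and $w_n\sim\mathcal N(0,w^2)$ are independent. We take $P_0,v,w>0$, except in Section III-A, where $w=0$.

As in [4], the first observation is $y_1$. A policy is a sequence of measurable maps $u_n=\pi_n(u_0,\dots,u_{n-1},y_1,\dots,y_n)$, which may depend on $\mu$. For $k=1$, (2) is the thermostat of [4] with a heater that always follows its command. Unreliable switching is discussed in Remark 1 and Section V.

### C. Threshold Problem

Given $K=[\bar x-R,\bar x+R]$ with $R>0$, and a horizon $N\ge1$, the objective is to maximize
$$\mathbb P^\pi[x_n\in K\text{ for }n=0,\dots,N].$$
Let $Q(\mu,u)$ be the optimal value subject to $u_0=u$.

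**Definition 1.** A policy, defined for all $\mu$, is a *threshold policy* if, for each $n$ and each fixed sequence of past inputs, $u_n$ is nonincreasing in each of $\mu,y_1,\dots,y_n$.

As a function of any one of these variables, such an input has at most $k$ switching points.

**Problem 1.** For which pairs $(a,k)$ is a threshold policy optimal for all choices of $c,g,K,N,P_0,v$ and $w$?

## III. Optimality of Threshold Policies

### A. Exact Observations

With a finite input set, the value function can have several local maxima. We show that the dips between them occur only at levels too high to affect the choice of input. The argument follows one level set at a time, using the following case of variation diminishing [13].

**Lemma 1.** Let $f$ be bounded and measurable, and let $W(z)=\mathbb E f(z+v_0)$. If $\{f>\lambda\}$ is a bounded interval, then $\{W>\lambda\}$ is an interval. Either interval may be empty.

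**Theorem 1.** Let $w=0$. For every $a>0$ and all remaining parameters, a threshold policy is optimal. Specifically, there are numbers $\theta_0,\theta_1,\dots$ such that at time $n\ge1$ it is optimal to apply the smallest $u\in\mathcal U$ with
$$ax_n+g+cu\ge\theta_{N-n-1},$$
or $u=k$ if there is none.

### B. Noisy Observations

When $w>0$, the information state of [2], [3] depends on the observation history through more than a single estimate, and the preceding argument does not apply. We work instead with whole trajectories. The effect of the inputs on the state is $cz_n$, where $z$ belongs to
$$\mathcal Z_n=\{(z_0,\dots,z_n):\ z_0=0,\ z_{i+1}-az_i\in\mathcal U\text{ for }0\le i<n\}.$$

For integers $d\ge1$ and $1\le j\le k$, let $a_{d,j}$ be the unique positive root of
$$a^d=k(a^{d-1}+\dots+a)+j, \tag{3}$$
where the sum in parentheses is empty for $d=1$. Then $a_{1,j}=j$, and $k<a_{d,j}<k+1$ for $d\ge2$. Define
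$$\mathcal A_k=\{a_{d,j}:d\ge1,\ 1\le j\le k\}\cup[k+1,\infty).$$
For an on-off input,
$$\mathcal A_1=\{1,\ 1.618\ldots,\ 1.839\ldots,\ 1.927\ldots,\ \dots\}\cup[2,\infty).$$

**Lemma 2.** If $a\in\mathcal A_k$, then $\mathcal Z_n$ is a lattice for every $n$.

To use Lemma 2, we let the inputs move the safe set rather than the state. Put
$$\xi_0=x_0,\qquad \xi_{n+1}=a\xi_n+g+v_n,\qquad \eta_n=\xi_n+w_n,\qquad s_n=-cz_n.$$
Then $x_n=\xi_n-s_n$ and $y_n=\eta_n-s_n$. The process $(\xi,\eta)$ does not depend on the policy. Since the controller knows $s_n$, observing $y_n$ is equivalent to observing $\eta_n$.

Let $f_0,f_v,f_w$ be the densities of $x_0-\mu$, $v_n$ and $w_n$. Define
$$G_{N-1}(\mu,\eta_{1:N-1},s_{0:N})=\int f_0(\xi_0-\mu)\prod_{n=0}^{N-1}f_v(\xi_{n+1}-a\xi_n-g)\prod_{n=1}^{N-1}f_w(\eta_n-\xi_n)\prod_{n=0}^{N}\mathbf 1_K(\xi_n-s_n)\,d\xi. \tag{4}$$
A policy chooses $s_{n+1}$ as a function of $\eta_{1:n}$, and its safety probability is the integral of (4) over $\eta_{1:N-1}$. Optimizing backwards in time gives
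$$\begin{aligned}
H_n(\mu,\eta_{1:n},s_{0:n})&=\max_{u\in\mathcal U}G_n(\mu,\eta_{1:n},s_{0:n},as_n-cu),\\
G_{n-1}(\mu,\eta_{1:n-1},s_{0:n})&=\int H_n(\mu,\eta_{1:n},s_{0:n})\,d\eta_n\qquad(n\ge1).
\end{aligned}\tag{5}$$
Choosing the smallest maximizer at each step defines a measurable optimal policy.

**Lemma 3.** If $a\in\mathcal A_k$, then $G_n$ and $H_n$ are log-supermodular jointly in all their arguments, with the path $s$ ranging over $-c\mathcal Z_{n+1}$ and $-c\mathcal Z_n$, respectively.

**Theorem 2.** If $a\in\mathcal A_k$, then a threshold policy is optimal for all values of the remaining parameters. This remains true if $f_0,f_v,f_w$ are arbitrary strictly positive log-concave densities, and if $K$ is replaced by time-varying intervals of positive length.

**Remark 1.** For $k=1$, Theorem 2 also allows an unreliable actuator. Suppose the applied level is observed, and equals 1 with probability $p_{u_n}$ regardless of the past and of the noises, where $p_0\le p_1$. The conclusion then holds for each fixed sequence of past applied levels. This does not cover failure probabilities that depend on the previous mode, which are allowed in [4].

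Near an admissible pole, the absolute loss from using a threshold policy is small.

**Corollary 1.** For the Gaussian system (2) with any $a>0$, and any $a^*\in\mathcal A_k$, some threshold policy has safety probability within $\sqrt N\,|a-a^*|R/v$ of the optimum for every $\mu$.

## IV. Failure of Threshold Policies

### A. Small Noise Bounds

We now consider small noise, with the measurement noise large relative to the process noise. Both may be arbitrarily small relative to $c$ and $R$.

Write $P_0=\nu_0^2v^2$ and $\nu_{n+1}^2=a^2\nu_n^2+1$, so that $\xi_n$ has standard deviation $\nu_nv$. For an input sequence, let $m_0=\mu$ and $m_{n+1}=am_n+g+cu_n$ be the noise-free trajectory. The best normalized margin available after first input $u$ is
$$M(\mu,u)=\max_{u_{0:N-1}:\,u_0=u}\ \min_{0\le n\le N}\frac{(R-|m_n-\bar x|)_+}{\nu_n}. \tag{6}$$

**Lemma 4.** Let $w\ge\Lambda v$ with $\Lambda>0$, and put $\kappa=\big(1+\Lambda^{-2}\sum_{n=1}^{N-1}\nu_n^2\big)^{1/2}$. With $M=M(\mu,u)$,
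$$\tfrac12\Psi\Big(\kappa\big(M/v+\sqrt{2N+2}\big)\Big)\le1-Q(\mu,u)\le2(N+1)\Psi(M/v).$$
Consequently, if $\kappa M(\mu,u')<M(\mu,u)$, then
$$\frac{1-Q(\mu,u')}{1-Q(\mu,u)}\to\infty$$
as $v\to0$ with $\nu_0$ fixed, uniformly over $w\ge\Lambda v$.

If $\nu_n$ increases and $K$ is wide, the last time step determines the margin. The controller must then bring $m_N$ as close as possible to $\bar x$, which amounts to choosing the digits of a number in base $a$. Let
$$X_N=\Big\{\sum_{n=0}^{N-1}a^{N-1-n}u_n:\ u_n\in\mathcal U\Big\}.$$
For $t\in X_N$, let $\mathcal U(t)$ be the set of first digits $u_0$ among the sequences that represent $t$. Define $\mu_t$ by
$$a^N\mu_t+g(1+a+\dots+a^{N-1})+ct=\bar x,$$
and note that $\mu_t$ is strictly decreasing in $t$.

**Lemma 5.** Fix $a,k,c,g,\bar x$ and $N$, and let $P_0=v^2$. There are $R$ and $\Lambda$ such that, for all $t\in X_N$, $u\in\mathcal U(t)$ and $u'\in\mathcal U\setminus\mathcal U(t)$,
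$$\frac{1-Q(\mu_t,u')}{1-Q(\mu_t,u)}\to\infty$$
as $v\to0$, uniformly over $w\ge\Lambda v$.

### B. Classification of the Poles

By Lemma 5, an optimal threshold policy would provide a monotone way of choosing first digits. The next lemma rules this out.

**Lemma 6.** If $a\notin\mathcal A_k$, there is an $N$ for which no nondecreasing map $u:X_N\to\mathcal U$ satisfies $u(t)\in\mathcal U(t)$ for all $t$. For $a<1$, one may take $N=2$.

**Theorem 3.** Let $a\notin\mathcal A_k$, fix $c,g,\bar x$, and let $P_0=v^2$.

1. There are $N,R,\Lambda$ with the following property. For every $L>1$, all sufficiently small $v$, and all $w\ge\Lambda v$, every nonincreasing rule $\pi_0:\mathbb R\to\mathcal U$ satisfies
$$1-Q(\mu,\pi_0(\mu))\ge L\big(1-\max_uQ(\mu,u)\big)>0$$
at some $\mu$.
2. For every fixed $\mu$, there are $N,R,\Lambda$ such that, for all sufficiently small $v$ and all $w\ge\Lambda v$, no optimal policy has $u_1$ nonincreasing in $y_1$.

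Theorems 2 and 3 together solve Problem 1.

**Theorem 4.** For the system (2) with $a>0$, $k\ge1$ and noisy observations, the following are equivalent.

1. $a\in\mathcal A_k$.
2. For all remaining parameters, a threshold policy is optimal.
3. For all remaining parameters, the optimal first input can be chosen nonincreasing in $\mu$.
4. For all remaining parameters and each $\mu$, some optimal policy has every $u_n$, $n\ge1$, nonincreasing in the latest observation $y_n$.
5. $\mathcal Z_n$ is a lattice for every $n$.

### C. Number of Switching Points

For most inadmissible poles, allowing a fixed number of additional thresholds does not restore optimality.

**Theorem 5.** Let $0<a<k+1$, and suppose $a$ is not a root of a nonzero polynomial with integer coefficients in $[-k,k]$. Put
$$\beta=\min\{k+1,\max\{a,1/a\}\}>1.$$
There is $C=C(a,k)>0$ with the following property. For all $c,g,\bar x$ and all sufficiently large $N$, there are $R,P_0,v,w>0$ for which every optimal first input changes value at least $C\beta^N$ times as $\mu$ increases.

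## V. Numerical Example

We take the plant, safe set and horizon of [4]:
$$a=0.9833,\quad g=0.1002,\quad c=0.8,\quad k=1,\quad K=[17.5,22],\quad N=5.$$
Unlike [4], we use a reliable switch and an accurate prior, $P_0=v^2/100$. We also assume $w\ge30v$.

The deviation $e_n=m_n-19.75$ satisfies $e_{n+1}=ae_n-0.229625+0.8u_n$. We have $R=2.25$, $\kappa<1.0054$, and
$$(\nu_0,\dots,\nu_5)\approx(0.1,\ 1.00482,\ 1.40578,\ 1.70610,\ 1.95304,\ 2.16519).$$
Table I lists two trajectories.

**Table I.** Noise-free deviations and normalized margins.

| $\mu$ | Inputs | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ | Margin |
|---|---|---|---|---|---|---|---|
| 19.90 | 0,1,0,0,0 | −0.0821 | 0.4896 | 0.2518 | 0.0180 | −0.2119 | > 0.9412 |
| 20.25 | 1,0,0,0,0 | 1.0620 | 0.8147 | 0.5714 | 0.3323 | 0.0971 | > 0.9819 |

At $\mu=19.90$, a sequence with $u_0=1$ has $e_5\approx-0.22464$ if it never heats again, and $e_5>0.53$ otherwise. Hence $M(19.90,1)<0.9355$. At $\mu=20.25$, a sequence with $u_0=0$ has
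$$e_4\approx-0.42832+0.8(a^2u_1+au_2+u_3),$$
so $|e_4|>0.3451$ and $M(20.25,0)<0.9754$.

Since $1.0054\times0.9355<0.9412$ and $1.0054\times0.9754<0.9819$, Lemma 4 applies at both temperatures. For all sufficiently small $v$, the unique optimal first input is **off at 19.90 °C and on at 20.25 °C**. For fixed noise levels, these strict preferences persist if the switch fails with sufficiently small probability.

The reason is that heat supplied early has partly leaked away by the end of the horizon. At both temperatures the sequences above heat once. The warmer room benefits from doing so immediately, because less of that heat remains when the uncertainty is largest.

The absolute failure probabilities in this example are very small, and the unbounded loss concerns their ratio. At any noise level, Corollary 1 with $a^*=1$ bounds the absolute loss of a suitable threshold policy by $0.085/v$.

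## VI. Conclusion

For scalar Gaussian systems with a positive pole and equally spaced, reliably applied inputs, exact measurements always admit an optimal threshold policy for remaining in an interval. With noisy measurements, this guarantee holds precisely for the poles in $\mathcal A_k$. The threshold observed in [4] therefore does not follow from the form of the model alone.

The classification concerns guarantees over all parameters, and a threshold policy may still be optimal for a particular system with $a\notin\mathcal A_k$. Our counterexamples use uncertainty that grows over the horizon. We do not know whether thresholds can fail when the prior is already as uncertain as the steady-state filter. The classification for actuator failures that depend on the previous mode also remains open.

## Appendix

**Proof of Lemma 1.** Let the interval $\{f>\lambda\}$ have endpoints $l<r$. If it is empty or a point, then $W\le\lambda$ and there is nothing to prove. Take $z_1<z_2<z_3$ with $W(z_1),W(z_3)>\lambda$, and write $\phi_i(x)=\phi(x;z_i,v^2)$.

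The ratio $\phi_1/\phi_2$ is a decreasing exponential, and $\phi_3/\phi_2$ is an increasing one. Hence there are $A,B>0$ such that $1-A\phi_1/\phi_2-B\phi_3/\phi_2$ vanishes at $l$ and $r$. This function is concave, so it is nonnegative on $[l,r]$ and nonpositive elsewhere. It follows that
$$\int(f-\lambda)(\phi_2-A\phi_1-B\phi_3)\,dx\ge0.$$
Thus $W(z_2)-\lambda\ge A(W(z_1)-\lambda)+B(W(z_3)-\lambda)>0$. ∎

**Proof of Theorem 1.** Index the fully observed dynamic program by the number $h$ of remaining steps:
$$V_0=\mathbf 1_K,\qquad W_h(z)=\mathbb EV_h(z+v_0),\qquad V_{h+1}(x)=\mathbf 1_K(x)\max_uW_h(ax+g+cu).$$
Each $W_h$ is positive, real analytic, and tends to zero at $\pm\infty$. Since $V_1\le V_0$, induction gives $W_{h+1}\le W_h$. Let
$$\lambda_h=\max_z\min\{W_h(z),W_h(z+c)\},$$
and let $\theta_h$ attain the maximum. Then $0<\lambda_{h+1}\le\lambda_h<1$.

We claim that $\{V_h>\lambda\}$ and $\{W_h>\lambda\}$ are intervals for $0<\lambda<\lambda_h$. The first set equals $K$ when $h=0$. Whenever the first is an interval, so is the second, by Lemma 1. The second contains $\theta_h$ and $\theta_h+c$, so its successive translates by $-c$ overlap. Hence $\{z:\max_uW_h(z+cu)>\lambda\}$ is an interval, and so is $\{V_{h+1}>\lambda\}$. This holds for all $0<\lambda<\lambda_h$, and in particular for $0<\lambda<\lambda_{h+1}$, which proves the claim.

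Drop the index $h$. By the claim, $\min\{W,\lambda\}$, with $\lambda=\lambda_h$, is nondecreasing up to $\theta$, equals $\lambda$ on $[\theta,\theta+c]$, and is nonincreasing afterwards. Moreover, $W\le\lambda$ outside $[\theta,\theta+c]$. Otherwise $W\ge\lambda$ on a compact interval longer than $c$, with equality at only finitely many points by analyticity. Some $z$ would then have $W(z),W(z+c)>\lambda$, contrary to the definition of $\lambda$.

For an integer $j\ge1$, put $D_j(z)=W(z+jc)-W(z)$. The shape just described shows that $D_j\ge0$ for $z\le\theta-(j-1)c$, that $D_j\le0$ for $z\ge\theta$, and that $D_j$ is nonincreasing in between. The case $j=1$ gives the stated rule for $n\ge1$.

At time zero, take $W=W_{N-1}$. For $u<u'$,
$$Q(\mu,u')-Q(\mu,u)=\int_KD_{u'-u}(ax+g+cu)\,\phi(x;\mu,P_0)\,dx.$$
The first factor is nonnegative to the left of some $x^*$ and nonpositive to its right. For $\mu'>\mu$, the ratio $\ell(x)=\phi(x;\mu',P_0)/\phi(x;\mu,P_0)$ is increasing. Therefore
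$$Q(\mu',u')-Q(\mu',u)\le\ell(x^*)\big(Q(\mu,u')-Q(\mu,u)\big).$$
If $u$ is optimal at $\mu$, no larger input is strictly better than $u$ at $\mu'$. The smallest optimal first input is thus nonincreasing. ∎

**Proof of Lemma 2.** We first show that the absolute difference $\delta=|z_i-z_i'|$ between any two paths satisfies
$$a\delta\ge k\quad\text{or}\quad a\delta\in\mathbb Z. \tag{7}$$
The difference starts at zero and evolves by $\delta\mapsto|a\delta+e|$, with $e\in\{-k,\dots,k\}$. For integer $a$, (7) is immediate.

Otherwise $a>1$, and we put $B=k/(a-1)$. If $\delta\ge B$, then $a\delta-k\ge B$. Hence $[B,\infty)$ is invariant and its elements satisfy (7). If $a\ge k+1$, then $B\le1$, while the first nonzero difference is at least 1. This proves (7) in that case.

Now let $a=a_{d,j}$ with $d\ge2$. Define
$$r_1=1,\qquad r_{i+1}=ar_i-k,\qquad\text{so that}\qquad ar_i=a^i-k(a^{i-1}+\dots+a). \tag{8}$$
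Since $r_1<B$, this sequence decreases, and $r_d=j/a\ge1/a$. Dividing (3) by $a^{d-2}$ gives $a^2\ge ka+1$, and hence $B\le1+1/a<2$. Consider
$$\mathcal D=\{0,r_1,\dots,r_d\}\cup[B,\infty),$$
which contains every nonnegative integer.

If $\delta=0$ or $\delta=r_d$, then $a\delta$ is an integer, and so is the next difference. If $\delta=r_i$ with $i<d$, then $a\delta=k+r_{i+1}>k$, and the next difference is $r_{i+1}+k+e$. This equals $r_{i+1}$ or is at least $1+1/a\ge B$. Thus $\mathcal D$ is invariant and (7) holds.

Finally, consider one step of two paths with $z_i-z_i'=\delta\ge0$ and inputs $u,u'$. If $z_{i+1}\ge z_{i+1}'$, the maximum and minimum paths use inputs $u$ and $u'$. Otherwise $a\delta+u<u'$, so $a\delta<k$, and $a\delta$ is an integer by (7). The maximum and minimum paths then use inputs $u'-a\delta$ and $u+a\delta$. Both are integers between $u$ and $u'$, so both belong to $\mathcal U$. ∎

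**Proof of Lemma 3.** By backward induction. Every factor in the integrand of (4) is log-supermodular, since the densities and the indicator of an interval are log-concave. By (1), so is $G_{N-1}$.

Suppose $G_n$ is log-supermodular. Take two arguments $\omega,\omega'$ of $H_n$, and extend them by maximizing inputs to arguments $\tilde\omega,\tilde\omega'$ of $G_n$. Because $-c\mathcal Z_{n+1}$ is a lattice, $\tilde\omega\vee\tilde\omega'$ and $\tilde\omega\wedge\tilde\omega'$ are admissible extensions of $\omega\vee\omega'$ and $\omega\wedge\omega'$. Hence
$$H_n(\omega)H_n(\omega')\le G_n(\tilde\omega\vee\tilde\omega')\,G_n(\tilde\omega\wedge\tilde\omega')\le H_n(\omega\vee\omega')\,H_n(\omega\wedge\omega').$$
For $n\ge1$, applying (1) to the integral over $\eta_n$ shows that $G_{n-1}$ is log-supermodular. ∎

**Proof of Theorem 2.** The proof of Lemma 3 applies under the more general hypotheses. Each $G_n$ is positive. It is also finite, being bounded by the density of $\eta_{1:n}$, which is at most $(\sup f_w)^n$.

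Fix the past inputs, and write $G(\omega,u)$ for the quantity maximized in (5), where now $\omega=(\mu,\eta_{1:n})$. A larger input gives a smaller $s_{n+1}$. For $\omega\le\omega'$ and $u<u'$, Lemma 3 therefore gives
$$\frac{G(\omega',u')}{G(\omega',u)}\le\frac{G(\omega,u')}{G(\omega,u)}. \tag{9}$$
If $u$ is optimal at $\omega$, the right side is at most 1, so $u'$ is not the smallest maximizer at $\omega'$. The smallest maximizer is thus nonincreasing in $\omega$. For fixed past inputs, $\eta_{1:n}$ is a translate of $y_{1:n}$, which completes the proof. ∎

**Proof of Remark 1.** Build $s$ from the applied levels $q$. In (5), the quantity maximized becomes $\sum_qT(q|u)G_n(\dots,as_n-cq)$, where $T(1|u)=p_u=1-T(0|u)$. Only the maximization step in Lemma 3 changes. Let $u,u'$ be the maximizers at two arguments whose paths end at $s_n\ge s_n'$.

If $s_n>s_n'$, then (7) with $k=1$ shows that the paths cannot strictly cross at the next step. For extensions by $q$ and $q'$, the maximum path is extended by $q$ and the minimum path by $q'$. Multiplying the inequality for $G_n$ by $T(q|u)T(q'|u')$ and summing gives the inequality for $H_n$.

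If $s_n=s_n'$, the maximum and minimum paths are extended by $q\wedge q'$ and $q\vee q'$. Since $p_0\le p_1$, $T$ is log-supermodular. Applying (1) with counting measure on $\{0,1\}$ again gives the inequality for $H_n$.

Thus (9) holds for the applied levels. It is optimal to choose $u=1$ exactly when $G(\omega,1)>G(\omega,0)$, and this rule is nonincreasing in $\omega$. ∎

**Proof of Corollary 1.** Consider the comparison system with pole $a^*$ and offset $g^*=g+(a-a^*)\bar x$. On $K$, its drift differs from that of (2) by at most $|a-a^*|R$. Modify the drift of (2) outside $K$ so that the two agree there. This changes no safety probability.

Under any common policy, the chain rule bounds the relative entropy between the two path laws by $N(a-a^*)^2R^2/(2v^2)$. By Pinsker's inequality, their safety probabilities differ by at most $\sqrt N|a-a^*|R/(2v)$. Apply this bound to an optimal policy for (2), and to the optimal threshold policy for the comparison system. ∎

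**Proof of Lemma 4.** The deviation $\tilde\xi_n=x_n-m_n$, with $m_n$ computed from the realized inputs, does not depend on the policy. It is centered Gaussian with standard deviation $\nu_nv$. Applying a maximizing sequence in (6) in open loop, and taking a union bound, gives the upper bound. For $M=0$ that bound is trivial.

For the lower bound, condition on $\eta=\eta_{1:N-1}$. Let $\Gamma$ be the covariance of $\tilde\xi_{0:N}$, and let $D$ be the coordinate projection onto times $1,\dots,N-1$. Since $\Gamma^{1/2}D\Gamma^{1/2}\preceq\operatorname{tr}(D\Gamma)I$,
$$\operatorname{Cov}(\tilde\xi\mid\eta)=(\Gamma^{-1}+w^{-2}D)^{-1}\succeq\kappa^{-2}\Gamma.$$
The conditional standard deviation of $\tilde\xi_n$ is therefore at least $\nu_nv/\kappa$. Its conditional mean $\zeta_n$ satisfies $\mathbb E\zeta_n^2\le\nu_n^2v^2$. By Chebyshev's inequality, with probability at least $1/2$,
$$|\zeta_n|\le\sqrt{2N+2}\,\nu_nv\quad\text{for all }n=0,\dots,N.$$

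Take any policy with $u_0=u$. Given $\eta$, its inputs are fixed, so some $n$ satisfies $R-|m_n-\bar x|\le M\nu_n$. On the event above, the conditional probability that this $x_n$ lies outside $K$ is at least $\Psi(\kappa(M/v+\sqrt{2N+2}))$. This proves the lower bound. The last assertion follows from $\log\Psi(t)\sim-t^2/2$ as $t\to\infty$. ∎

**Proof of Lemma 5.** Here $\nu_n^2=1+a^2+\dots+a^{2n}$ is strictly increasing. There are finitely many noise-free trajectories starting from the points $\mu_t$, and they do not depend on $R$. Let $E$ bound $|m_n-\bar x|$ along all of them, and choose $R>E$ so large that
$$(R-E)/\nu_{N-1}\ge R/\nu_N.$$
For each of these trajectories, the minimum in (6) is then attained at $n=N$.

A sequence representing $t'$, started from $\mu_t$, has $m_N-\bar x=c(t'-t)$. Let $\gamma>0$ be the smallest gap in $X_N$. It follows that
$$M(\mu_t,u)=R/\nu_N\ \text{ for }u\in\mathcal U(t),\qquad M(\mu_t,u')\le(R-c\gamma)/\nu_N\ \text{ for }u'\notin\mathcal U(t).$$
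Choose $\Lambda$ so that $\kappa(R-c\gamma)<R$, and apply Lemma 4. ∎

**Proof of Lemma 6.** First let $a<1$ and $N=2$. The set $X_2\subset[0,k+ak]$ contains $i$, $i+a$ and $k+ai$ for $i=0,\dots,k$. It therefore has at least $2k+2$ elements, and consecutive elements differ by less than 1. Two elements with a common first digit differ by an integer. A nondecreasing selection would thus be strictly increasing, which is impossible with $k+1$ digits.

Now let $1<a<k+1$. The sequence (8) tends to $-\infty$, because $r_1<k/(a-1)$. Let $d\ge1$ be the first index with $ar_d\le k$. Then $r_d>0$, and $ar_d$ is not an integer, since otherwise $a$ would satisfy (3). Put $j=\lceil ar_d\rceil\le k$ and $N=d+1$. The digit strings $(1,0,\dots,0)$ and $(0,k,\dots,k,j)$ represent
$$t=a^d,\qquad t'=k(a^{d-1}+\dots+a)+j,$$
and $t'-t=j-ar_d\in(0,1)$.

Any string with a nonzero first digit represents either $a^d$ or a number at least $a^d+1$. Hence $\mathcal U(t')=\{0\}$. If $t$ had a representation with $u_0=0$, then (8) would give
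$$\sum_{n=1}^d(k-u_n)a^{d-n}=k-ar_d.$$
The right side is a non-integer smaller than $k$. If $d=1$, the left side is an integer. If $d\ge2$, then $a=ar_1>k$, so only the last term can be nonzero, and the left side is again an integer. Thus $0\notin\mathcal U(t)$. Since $t<t'$, no nondecreasing selection exists. ∎

**Proof of Theorem 3.** For part 1, take $N$ from Lemma 6 and $R,\Lambda$ from Lemma 5. If $\pi_0$ is nonincreasing, then $t\mapsto\pi_0(\mu_t)$ is nondecreasing. Hence $\pi_0(\mu_t)\notin\mathcal U(t)$ for some $t$. Lemma 5 involves only finitely many triples $(t,u,u')$, so all its ratios exceed $L$ for small $v$, uniformly over $w\ge\Lambda v$. Failure probabilities are positive because $K$ is bounded.

For part 2, keep $X_N$ and $\mu_t$, but use the horizon $N+1$. Fix $u_0$, and let $y^t$ be the value of $y_1$ for which $\mathbb E[x_1\mid y_1]=\mu_t$. Then $y^t$ is strictly decreasing in $t$. Given $y_1=y^t$, the conditional means of $x_1$ and $x_0$ are
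$$m_1=\mu_t,\qquad m_0=\mu+\frac{a}{1+a^2}\big(\mu_t-a\mu-g-cu_0\big).$$
They do not depend on $R$, $v$ or $w$. Continue $m_n$ by the noise-free recursion.

The proof of Lemma 4 applies conditionally on $y_1=y^t$, with these trajectories and with $u_1$ as the prescribed input. Indeed, the deviations are centered with variances at most $\nu_n^2v^2$, and their covariance given all observations is unchanged. The proof of Lemma 5 then provides $R$ and $\Lambda$, common to all $u_0$ and $t$. For small $v$ and $w\ge\Lambda v$, an open-loop continuation representing $t$ is strictly better than the best continuation with $u_1\notin\mathcal U(t)$.

The conditional law of $(x_0,x_1)$ is continuous in $y_1$ in total variation. This strict preference therefore holds on a neighborhood of each $y^t$, and we take these neighborhoods to be disjoint intervals. An optimal policy must choose $u_1\in\mathcal U(t)$ almost everywhere on the neighborhood of $y^t$. If $u_1$ were nonincreasing in $y_1$, choosing one such point in each neighborhood would contradict Lemma 6. ∎

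**Proof of Theorem 4.** Lemma 2 gives $1\Rightarrow5$. The proofs of Lemma 3 and Theorem 2 use $a\in\mathcal A_k$ only through the lattice property, so $5\Rightarrow2$. Statement 2 implies both 3 and 4 by definition. The two parts of Theorem 3 give $3\Rightarrow1$ and $4\Rightarrow1$. ∎

**Proof of Theorem 5.** By hypothesis, every $t\in X_N$ has a unique representation. With the parameters of Lemma 5 and $v$ small, its first digit is the unique optimal input at $\mu_t$. It suffices to count the changes of first digit along $X_N$ in increasing order.

For $b>1$, let $Y_n(b)=\{\sum_{i=0}^{n-1}b^id_i:d_i\in\mathcal U\}$. This set ranges from $0$ to $k(b^n-1)/(b-1)$, and $Y_{n+1}(b)=\mathcal U+bY_n(b)$. By induction, its consecutive gaps are at most 1 if $b\le k+1$. If $b\ge k+1$, it has $(k+1)^n$ elements, with gaps at least 1.

Suppose $a>1$. The elements of $X_N$ with first digits 0 and 1 form the sets $Y_{N-1}(a)$ and $a^{N-1}+Y_{N-1}(a)$. For large $N$, their ranges overlap in
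$$\Big[a^{N-1},\ \frac{k(a^{N-1}-1)}{a-1}\Big].$$
Since $a<k+1$, the length of this interval is at least a positive constant times $a^N$. Every closed subinterval of length 1 contains an element of each set, and hence a change of first digit. Counting disjoint subintervals gives the bound.

Suppose $a<1$, and let $b=1/a$. Then $b^{N-1}X_N=\mathcal U+bY_{N-1}(b)$, where the summand from $\mathcal U$ is the first digit. By the gap estimates, $Y_{N-1}(b)$ contains at least $C\beta^N$ points $y$ at mutual distance at least 1. The corresponding intervals $[by,by+1]$ are disjoint, and their endpoints have first digits 0 and 1. Each therefore contains a change. ∎
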